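\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title{Low Dimensional Nodal Embeddings for the\\ Two-Dimensional Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determining nodes are finitely many points whose velocity records fix the long time behavior of a fluid. For the two-dimensional Navier--Stokes equations, their number is expected to be controlled by the dimension $D$ of the global attractor. This was proved for real analytic forces, with $16D+1$ nodes. For general forces the known bounds grow faster than the bounds on $D$.

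We show that for every time independent force in $L^2$, with periodic or no-slip boundary conditions, almost every set of $\lfloor 2D\rfloor+1$ nodes is determining. In terms of the Grashof number $G$, this lowers the periodic bound from $O(G)$ to $O(G^{2/3}\log^{1/3}G)$, and gives $O(G)$ in the no-slip case. Moreover, one scalar reading at each node, taken at a random time, identifies every state on the attractor.

The proof adapts the dimension count by which Dym and Gortler select $2D+1$ separating invariants from a continuous family. The main new step shows that zeros of a given order of the difference of two flows lie on Lipschitz graphs over the set of flows, even when that order exceeds the number of derivatives the flows have.
\end{abstract}

A viscous fluid has infinitely many degrees of freedom, while an experiment records its velocity at only finitely many points. It is natural to ask how many such points are needed. We consider this question for the equations
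\begin{equation}\label{eq:nse}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi=f,\qquad \dv u=0,
\end{equation}
where $\nu>0$ and $f\in L^2(\Omega,\RR^2)$ does not depend on time. The domain $\Omega\subset\RR^2$ is either bounded, connected and smooth, with $u=0$ on the boundary (the \emph{no-slip} case), or an open rectangle, with periodic boundary conditions and $u,f$ of mean zero (the \emph{periodic} case). The strength of the forcing is measured by the Grashof number $G=\|f\|_{L^2}/(\nu^2\lambda_1)$, where $\lambda_1$ is the first Stokes eigenvalue.

Points $x_1,\ldots,x_m\in\Omega$ are \emph{determining nodes} if any two solutions of \eqref{eq:nse} satisfy
$$\lim_{t\to\infty}\max_i|u(x_i,t)-v(x_i,t)|=0\quad\Longrightarrow\quad\lim_{t\to\infty}\|u(t)-v(t)\|_{L^2}=0 .$$
Foias and Temam \cite{FT84} proved that finite determining sets exist, and Jones and Titi \cite{JT} showed that $O(G)$ nodes suffice in the periodic case.

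A second way of counting degrees of freedom is through the global attractor $\A$, the compact invariant set which all solutions approach. Let $D$ be its upper box-counting dimension in $L^2$. For $G\geq1$ it is known \cite{CFT,Temam} that
\begin{equation}\label{eq:dim}
D\leq cG^{2/3}(1+\log G)^{1/3}\ \text{ (periodic)},\qquad D\leq cG\ \text{ (no-slip)},
\end{equation}
where $c$ depends only on the shape of $\Omega$. By Ma\~n\'e's theorem \cite{Mane}, about $2D$ generic linear functionals separate the points of $\A$. Point evaluations are very special functionals, and this theorem says nothing about them. Friz and Robinson \cite{FR} proved that when $f$ is real analytic, $16D+1$ generic nodes separate the points of $\A$ and are determining. Their method needs infinitely many derivatives of the flow, and uses analyticity to rule out zeros of infinite order. It does not cover, for instance, a force confined to part of the domain. This leaves two goals.

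\textbf{First goal:} Bound the number of determining nodes by a multiple of $D$, for every force for which the estimates \eqref{eq:dim} hold.

\textbf{Second goal:} Embed $\A$ by point measurements, using only the $\approx 2D$ numbers which generic linear functionals would use.

\subsection{Main results}
We achieve both goals. Each element of $\A$ lies on a unique trajectory $u:\RR\to\A$, with which we identify it. A \emph{reading} at position $x$, time $t$ and angle $\theta$ is the number
\begin{equation}\label{eq:reading}
p(u,\xi)=u_1(x,t)\cos\theta+u_2(x,t)\sin\theta,\qquad \xi=(x,t,\theta)\in\Omega\times\RR^2 .
\end{equation}

\begin{theorem}\label{thm:nse}
Let $f\in L^2$, in either the periodic or the no-slip case, and let $m>2D$ be an integer.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $(\xi_1,\ldots,\xi_m)$, the map $u\mapsto(p(u,\xi_i))_{i=1}^m$ is injective on $\A$.
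\item[(ii)] Lebesgue almost every $(x_1,\ldots,x_m)\in\Omega^m$ is a set of determining nodes.
\item[(iii)] In the periodic case with real analytic $f$, the map $u\mapsto(u(x_i,0))_{i=1}^m$ is injective on $\A$ for Lebesgue almost every $(x_1,\ldots,x_m)$.
\end{enumerate}
\end{theorem}

Table~\ref{table} compares this with earlier bounds. Since the exceptional sets are null, all nodes can be placed in one arbitrarily small disc, and all readings taken in an arbitrarily short time interval. In the periodic case the resulting bound on the number of readings is optimal up to the logarithm: for suitable forces $\A$ contains an unstable manifold of dimension $\geq cG^{2/3}$ \cite{Liu}, and no continuous injection can use fewer coordinates.

\begin{table}[t]
\centering
\begin{tabular}{c c c c c}
\hline
boundary & force & property of the nodes & earlier bound & this paper\\
\hline\hline
periodic & $L^2$ & determining & $O(G)$ \cite{JT} & $O(G^{2/3}\log^{1/3}G)$\\
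no-slip & $L^2$ & determining & finite \cite{FT84,FMRT} & $O(G)$\\
periodic & analytic & separate $\A$ at one instant & $16D+1$ \cite{FR,KR} & $\lfloor2D\rfloor+1$\\
\hline
\end{tabular}
\caption{Numbers of nodes. In the second row we know of no earlier bound which is linear in $G$.}
\label{table}
\end{table}

Our starting point is a theorem of Dym and Gortler \cite{DG} from invariant machine learning. They consider a continuous family of invariants on a semi-algebraic set of dimension $D$, such that the members which fail to separate a given pair have codimension at least one. Pairs have $2D$ degrees of freedom and each random member removes one, so $2D+1$ members separate all pairs. We treat \eqref{eq:reading} as such a family. As $\A$ is a fractal, codimension one for each separate pair is not enough, and we must also control how the failing parameters move with the pair.

\begin{example}
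A perturbation of size $\eps$ can move the zero of $y\mapsto y^j$ by $\eps^{1/j}$. A covering argument based on this estimate needs about $2Dj$ nodes, and we have no uniform bound on the order $j$. However, if we compare only zeros of \emph{the same} order $j$, they move by $O(\eps)$, because they are simple zeros of the derivative of order $j-1$.
\end{example}

For $f\in L^2$, the difference of two flows has three weak derivatives and in general no more, so this reasoning is unavailable. Proposition~\ref{prop:sheets} shows that its conclusion still holds for zeros which persist in time, with the equation taking the place of the missing derivatives. All other zeros are handled using analyticity in time, which holds for every force.

\textbf{Generic separation.} If it suffices to identify almost every state, with respect to a given probability measure on $\A$, then $\lfloor D\rfloor+1$ readings are enough (Theorem~\ref{thm:generic}).

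\subsection{Related work}
\paragraph{Finitely many witnesses} The argument of \cite{DG} generalizes one from phase retrieval \cite{BCE}. Versions for analytic families are due to Sontag \cite{Sontag} and Amir et al.\ \cite{Amir}. In these works the domain is semi-algebraic or subanalytic. The halving of the number of measurements for almost sure injectivity appears in \cite{DG}, and for delay coordinates in \cite{BGS}.

\paragraph{Nodes} Foias and Temam \cite{FT84} conjectured that finitely many nodal values, at a single instant, determine a state on $\A$. This is what \cite{FR} proves for analytic forces; see also \cite{FKR}. Kukavica and Robinson \cite{KR} extended the count $16D+1$ to finite dimensional sets of $C^\infty$ functions whose differences vanish to finite order. We take from these papers the idea of covering a zero set by regular zero sets of derivatives. The results of \cite{FT84,JT} have advantages which ours do not share: they apply to every sufficiently dense set of nodes, and to time dependent forces. If generic nonlinear functionals are allowed in place of nodes, far fewer can be determining \cite{KKZ}.

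\paragraph{Unique continuation} Weak unique continuation for the Stokes system is due to Fabre and Lebeau \cite{FL}. Strong versions were studied by Ignatova and Kukavica \cite{IK}, for Gevrey forces, and by Lin and Wang \cite{LW}. We prove the version we need by combining a Carleman estimate of the type in \cite{EV} with Carleman's use of the Cauchy integral \cite{Carleman}. Leading polynomials at zeros of solutions of non-smooth equations go back to Bers \cite{Bers}, and Han \cite{Han} used them to study the zero set of a single solution. Here we compare zeros of different solutions, of different equations.

\textbf{Paper organization.} Section~\ref{sec:main} proves a separation theorem for sets of finite box-counting dimension. Section~\ref{sec:nse} verifies its hypothesis for \eqref{eq:nse} and proves Theorem~\ref{thm:nse}. Section~\ref{sec:generic} treats generic separation. Two analytic tools are proved in the appendix.

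\section{Definitions and main theorem}\label{sec:main}
\subsection{Notation}
We write $B(x,r)$ for an open disc, and $X\lesssim Y$ when $X\leq CY$ for a constant $C$. Pairs are denoted by $a=(u,v)$ and $a'=(u',v')$. A pseudometric $d$ is extended to pairs by $d(a,a')=d(u,u')+d(v,v')$.

\subsection{Mathematical background}
We will need arbitrarily strong norms, so we work with a sequence of pseudometrics.

\begin{definition}
A set $\M$ with pseudometrics $d_1\leq d_2\leq\cdots$ has \emph{dimension at most $D$} if, for all $l$ and all $D'>D$, it can be covered by $O(\eps^{-D'})$ sets of $d_l$-diameter at most $\eps$, as $\eps\to0$.
\end{definition}

\begin{definition}
A set $\Sigma\subseteq\M^2\times\RR^q$ is a \emph{sheet} if there are $e\in\{1,\ldots,q\}$, $l$ and $C$ such that
\begin{equation}\label{eq:sheet}
|\xi_e-\xi'_e|\leq C\Big(d_l(a,a')+\sum_{k\neq e}|\xi_k-\xi'_k|\Big)\qquad\text{for all }(a,\xi),(a',\xi')\in\Sigma .
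\end{equation}
Let $U\subseteq\RR^q$ be open. A family $p:\M\times U\to\RR^n$ \emph{strongly separates} $\M$ if its \emph{collision set}
$$\{((u,v),\xi)\mid u\neq v,\ p(u,\xi)=p(v,\xi)\}$$
is covered by countably many sheets.
\end{definition}
This takes the place of the strong separation condition of \cite{DG}.

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
If $\M$ has dimension at most $D$, $p$ strongly separates $\M$, and $m>2D$, then $u\mapsto(p(u,\xi_i))_{i=1}^m$ is injective on $\M$ for Lebesgue almost every $(\xi_1,\ldots,\xi_m)\in U^m$.
\end{theorem}
\begin{proof}
Fix sheets $\Sigma_1,\ldots,\Sigma_m$ from the countable cover and an integer $K$, and consider the bad set
$$\B=\{(a,\xi_1,\ldots,\xi_m)\mid (a,\xi_i)\in\Sigma_i\text{ and }|\xi_i|\leq K\text{ for all }i\}.$$
Every non-injective tuple lies in the projection to $\RR^{qm}$ of one of these countably many sets. So it is enough to show that this projection is null.

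Choose $l$ which serves all $m$ sheets, and $D'$ with $D<D'<m/2$. Cover $\M^2$ by $O(\eps^{-2D'})$ sets of $d_l$-diameter at most $\eps$. Each $\xi_i$ has $q-1$ coordinates which appear on the right of \eqref{eq:sheet} for $\Sigma_i$. Cover the range of these $m(q-1)$ coordinates by $O(\eps^{-m(q-1)})$ cubes of side $\eps$. Once a set and a cube are fixed, \eqref{eq:sheet} confines $(\xi_1,\ldots,\xi_m)$ to a set of diameter $O(\eps)$. The projection of $\B$ therefore has outer measure
$$O\big(\eps^{-2D'}\eps^{-m(q-1)}\eps^{mq}\big)=O(\eps^{m-2D'}),$$
which tends to zero with $\eps$.
\end{proof}

\subsection{Using the main theorem}
The simplest source of sheets is the following form of the implicit function theorem.

\begin{lemma}\label{lem:regular}
Let $V\subset\RR^q$ be a compact box, and let $g:\M^2\times V\to\RR$ be Lipschitz with respect to some $d_l$ and the Euclidean metric. If $\partial_e^2g$ exists and is bounded, then $\{g=0,\ \partial_eg\neq0\}$ is a countable union of sheets.
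\end{lemma}
\begin{proof}
It suffices to consider the zeros with $|\partial_eg|\geq1/K$ whose parameter lies in a box of side $c$, where $c\sup|\partial_e^2g|\leq1/K$. Let $(a,\xi),(a',\xi')$ be two of them, and let $\xi''$ be $\xi$ with its $e$-th coordinate replaced by $\xi'_e$. By Taylor's formula,
$$\frac{|\xi_e-\xi_e'|}{2K}\leq|g(a,\xi'')|=|g(a,\xi'')-g(a',\xi')| ,$$
and the Lipschitz bound gives \eqref{eq:sheet}.
\end{proof}

This already lowers the count $16D+1$ of \cite{KR}.

\begin{cor}\label{cor:smooth}
Let $\M\subset C^\infty(U,\RR^n)$ have upper box-counting dimension $D$ in $L^2(U)$. Assume that each derivative is bounded on compact subsets of $U$, uniformly over $\M$, and that no difference of distinct elements of $\M$ has a zero of infinite order. If $m>2D$, then the values at almost every $m$ points of $U$ separate $\M$.
\end{cor}
\begin{proof}
Let $d_l$ be the $C^l$ distance on the $l$-th set of a compact exhaustion of $U$. Interpolating between $L^2$ and a high derivative gives $d_l(u,v)\lesssim\|u-v\|_{L^2}^{1-\eta}$ for every $\eta\in(0,1)$. Hence $\M$ has dimension at most $D$. At a zero of $u-v$, take a nonzero derivative of least order of one of its components, and write it as $\partial_eg$, where $g$ is a derivative of one order less. Then $g$ vanishes there. There are countably many choices of $g$ and $e$, so by Lemma~\ref{lem:regular} the family $p(u,\xi)=u(\xi)$ strongly separates $\M$.
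\end{proof}

For $n=1$ and integer $D$ the corollary is sharp. The $D$-skeleton of the $(2D+2)$-simplex can be placed affinely in a space of polynomials, and by the van Kampen--Flores theorem it does not embed in $\RR^{2D}$.

\section{Separating readings for the Navier--Stokes attractor}\label{sec:nse}
\subsection{The attractor}
We write $u^{(i)}=\partial_t^iu$. We use the following classical facts, valid for all $f\in L^2$ and both boundary conditions \cite{FT79,CF,FMRT,Temam}.
\begin{enumerate}
\item[(A1)] Solutions depend continuously on their initial data in $L^2$. Each solution is bounded in $H^2$ for $t\geq1$, and its $L^2$ distance to $\A$ tends to zero.
\item[(A2)] Each element of $\A$ lies on a unique trajectory $u:\RR\to\A$. It is real analytic as a map into $H^2(\Omega)$, and $\|u^{(i)}(t)\|_{H^2}\leq C_i$ for all $i\geq0$, uniformly in $u$ and $t$.
\item[(A3)] On $\A$ we have $\|u(t)-v(t)\|_{L^2}\leq e^{C(t-s)}\|u(s)-v(s)\|_{L^2}$ for $s\leq t$.
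\end{enumerate}
From now on constants may depend on $\nu$, $f$ and $\Omega$. We equip $\A$ with the metrics
$$d_l(u,v)=\max_{i\leq l}\ \sup_{|t|\leq l}\|u^{(i)}(t)-v^{(i)}(t)\|_{H^2(\Omega)} .$$

\begin{lemma}\label{lem:dim}
With these metrics, $\A$ has dimension at most $D$.
\end{lemma}
\begin{proof}
Let $w=u-v$ and $\eps=\|w(-l)\|_{L^2}$. By (A3), $\|w(t)\|_{L^2}\lesssim\eps$ on $[-l,l]$. All time derivatives are bounded, so interpolation in $t$ gives $\|w^{(i)}(t)\|_{L^2}\lesssim\eps^{1-\eta}$ on this interval, for every $i$ and every $\eta\in(0,1)$. Up to a gradient, $\nu\Delta w=\partial_tw+(u\cdot\nabla)w+(w\cdot\nabla)v$. Differentiating in time and using (A2) and the $H^2$ estimate for the Stokes operator, we get
$$\|w^{(i)}\|_{H^2}\lesssim\|w^{(i+1)}\|_{L^2}+\max_{k\leq i}\|w^{(k)}\|_{H^1}.$$
Take the maximum over $i\leq l$ and absorb the last term using $\|\cdot\|_{H^1}\leq\delta\|\cdot\|_{H^2}+C_\delta\|\cdot\|_{L^2}$. This gives $d_l(u,v)\lesssim\eps^{1-\eta}$. Thus $(\A,d_l)$ is the image of $(\A,L^2)$ under the map $u(-l)\mapsto u$, which is H\"older with every exponent below one.
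\end{proof}

\subsection{Differences of solutions}
For $a=(u,v)\in\A^2$ put $w=u-v$, $\omega=\curl w$ and $\zeta=\curl v$. The force cancels when the two vorticity equations are subtracted, leaving
\begin{equation}\label{eq:vort}
\nu\Delta\omega=\partial_t\omega+u\cdot\nabla\omega+w\cdot\nabla\zeta .
\end{equation}
By (A2), $u$ is bounded in $L^\infty$ and $\nabla\zeta$ is bounded in $L^2$, and so are their time derivatives. Hence the right side of \eqref{eq:vort} and its time derivatives lie in $L^2$. Since $\Delta w=\nabla^\perp\omega$, interior elliptic regularity shows that $w^{(i)}(t)\in H^3_{loc}\subset C^1$. More precisely, if $B(x,2R)\subset\Omega$ then
\begin{equation}\label{eq:interior}
\|w^{(i)}(t)\|_{H^3(B(x,R))}\leq C_{i,R}\max_{k\leq i+1}\|w^{(k)}(t)\|_{H^2(\Omega)} .
\end{equation}

We measure a vector field at scale $r\leq1$ by
$$\|w\|_{x,r}=\|w(x+r\,\cdot)\|_{H^3(B(0,1))},\qquad [w]_{x,r}=r^2\|\Delta\curl w\|_{L^2(B(x,r))},\qquad N_l(w;x,r)=\max_{i\leq l}\|w^{(i)}\|_{x,r},$$
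all at a given time. Note that $\sup_{B(x,r)}|w|\lesssim\|w\|_{x,r}\leq C_R\|w\|_{H^3(B(x,R))}$ for $r\leq R$. By scaling,
\begin{align}
\|w\|_{y,s}&\leq(r/s)\|w\|_{x,r}&&\text{if }B(y,s)\subseteq B(x,r),\label{eq:mono}\\
\|Q\|_{x,r}&\leq C_k(r/s)^k\|Q\|_{x,s}&&\text{if $s\leq r$ and $Q$ is a polynomial of degree at most $k$.}\label{eq:poly}
\end{align}
The $L^2(B(x,r))$ norms of $\omega$ and of $r\nabla\omega$ are $\lesssim\|w\|_{x,r}$. So differentiating \eqref{eq:vort} in time gives
\begin{equation}\label{eq:source}
[w^{(i)}]_{x,r}\leq C_i\,r\,N_{i+1}(w;x,r).
\end{equation}
The factor $r$ lets us raise an order of vanishing step by step, using the next lemma. It is a pointwise Schauder estimate (compare \cite{Han}) which is allowed to stop at a positive scale $\rho$.

\begin{lemma}\label{lem:schauder}
Let $\gamma>0$ be a non-integer, $0<R\leq1$ and $0\leq\rho\leq R$. Let $w\in H^3(B(x,R))$ be divergence free, with $\|w\|_{x,R}\leq M$ and $[w]_{x,r}\leq M(r/R)^\gamma$ for all positive $r\in[\rho,R]$. Then there is a polynomial field $Q$ of degree less than $\gamma$ such that, for the same values of $r$,
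$$\|Q\|_{x,R}\leq C_\gamma M,\qquad\|w-Q\|_{x,r}\leq C_\gamma M(r/R)^\gamma .$$
\end{lemma}

We also need unique continuation.

\begin{proposition}\label{prop:ucp}
Let $u,v\in\A$ and $x\in\Omega$. If $\sup_{t\in\RR}\|w(t)\|_{x,r}=O(r^j)$ as $r\to0$, for every $j$, then $u=v$.
\end{proposition}

Both are proved in the appendix. Together they provide a leading term at every point.

\begin{lemma}\label{lem:order}
Let $u\neq v$ be in $\A$, and $x\in\Omega$. There are an integer $j\geq0$ and homogeneous polynomial fields $P_t$ of degree $j$, continuous in $t$ and not all zero, such that uniformly in $t\in\RR$,
$$N_l(w;x,r)=O(r^j)\ \text{ for each }l,\qquad\|w(t)-P_t(\cdot-x)\|_{x,r}=O(r^{j+1/2}).$$
\end{lemma}
\begin{proof}
All bounds in this proof are uniform in $t$. The first bound holds for $j=0$ by \eqref{eq:interior}. Assume it holds for some $j$. By \eqref{eq:source} and Lemma~\ref{lem:schauder}, with $\rho=0$ and $\gamma=j+\frac12$, each $w^{(i)}(t)$ is within $O(r^{j+1/2})$ of a polynomial $P_{i,t}(\cdot-x)$ of degree at most $j$. By the assumed bound, $P_{i,t}$ is homogeneous of degree $j$. It is the limit of $r^{-j}w^{(i)}(x+r\,\cdot,t)$, uniformly in $t$. Therefore $P_t=P_{0,t}$ is smooth in $t$ and $P_{i,t}=\partial_t^iP_t$. If some $P_t$ is nonzero we are done.

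Otherwise $N_l(w;x,r)=O(r^{j+1/2})$ for each $l$, and we apply \eqref{eq:source} and Lemma~\ref{lem:schauder} again, with $\gamma=j+\frac32$. The resulting polynomials are homogeneous of degree $j+1$ about $x$ and have bounded coefficients. So the first bound holds for $j+1$. By Proposition~\ref{prop:ucp} this cannot continue forever.
\end{proof}

\subsection{Stationary zeros}
Call $x$ a \emph{stationary zero} of $a=(u,v)$ if $u\neq v$ and $w(x,t)=0$ for all $t$. The following proposition is the main step of the proof.

\begin{proposition}\label{prop:sheets}
The set of $(a,x)\in\A^2\times\Omega$ such that $x$ is a stationary zero of $a$ is covered by countably many sheets.
\end{proposition}
\begin{proof}
At a stationary zero, Lemma~\ref{lem:order} gives $j\geq1$. Then $P=P_{t_0}$ is nonzero for some rational $t_0$, and $\partial_eP\neq0$ for some $e\in\{1,2\}$. Hence for some integer $K$, with $R=1/K$, we have $B(x,2R)\subset\Omega$ and, at time $t_0$ and for all $0<r\leq R$,
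\begin{equation}\label{eq:class}
N_{j+1}(w;x,r)\leq Kr^j,\quad \|w-P(\cdot-x)\|_{x,r}\leq Kr^{j+1/2},\quad \|P\|_{0,1}\leq K,\quad\|\partial_eP\|_{0,1}\geq1/K .
\end{equation}
Fix one of the countably many choices of $(j,t_0,e,K)$, and an integer $l\geq\max(j+2,|t_0|)$. Constants below may depend on these, and all fields are evaluated at time $t_0$. Let $(a,x,P)$ and $(a',x',P')$ both satisfy these conditions, and put
$$h=x'-x,\qquad\rho=|h|,\qquad\eps=d_l(a,a'),\qquad z=w-w' .$$
Let $\bar e$ be the index other than $e$. We will find $c>0$ such that
\begin{equation}\label{eq:want}
|h_e|\lesssim\eps+|h_{\bar e}|\qquad\text{whenever }\rho\leq c .
\end{equation}
Cutting $\Omega$ into pieces of diameter at most $c$ then gives the sheets. As \eqref{eq:want} is trivial when $\rho\leq\eps$, we assume $\eps<\rho\leq R/2$.

\emph{Step 1: the equation for $z$.} For $\rho\leq r\leq R/2$ we have $B(x,r)\subseteq B(x',2r)$. So \eqref{eq:mono} and \eqref{eq:class} give $N_{j+1}(w';x,r)\lesssim r^j$. Also $z=(u-u')-(v-v')$, and \eqref{eq:interior} applies to both of these differences. Therefore
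\begin{equation}\label{eq:two}
N_{j+1}(z;x,r)\lesssim\min(r^j,\eps)\qquad(\rho\leq r\leq R/2).
\end{equation}
Subtracting the equations \eqref{eq:vort} for $a$ and $a'$ yields
$$\nu\Delta\curl z=\partial_t\curl z+u\cdot\nabla\curl z+z\cdot\nabla\zeta+(u-u')\cdot\nabla\omega'+w'\cdot\nabla(\zeta-\zeta').$$
Here $\|u-u'\|_{L^\infty}$ and $\|\nabla(\zeta-\zeta')\|_{L^2}$ are $\lesssim\eps$, and the same holds for their first $l$ time derivatives. As in \eqref{eq:source}, we obtain
\begin{equation}\label{eq:zsource}
[z^{(i)}]_{x,r}\lesssim rN_{i+1}(z;x,r)+\eps r^{j+1}\qquad(i\leq j,\ \rho\leq r\leq R/2).
\end{equation}

\emph{Step 2: a bound at intermediate scales.} We claim that
\begin{equation}\label{eq:inter}
N_1(z;x,r)\lesssim\rho\,r^{j-1}\qquad(\rho\leq r\leq R/2).
\end{equation}
Put $\beta_0=0$ and $\beta_k=\min(k-\frac12,j-1)$ for $1\leq k\leq j$. We show by induction on $k$ that $N_{j+1-k}(z;x,r)\lesssim\rho r^{\beta_k}$ on this range. The case $k=0$ follows from \eqref{eq:two}, and the case $k=j$ is \eqref{eq:inter}.

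Assume the bound for $k-1$. Let $i\leq j+1-k$ and $\gamma=k-\frac12$, so that $\gamma\leq\beta_{k-1}+1$. By \eqref{eq:zsource} we have $[z^{(i)}]_{x,r}\lesssim\rho r^\gamma$, and by \eqref{eq:two} we have $\|z^{(i)}\|_{x,R/2}\lesssim\rho$. Lemma~\ref{lem:schauder} provides $Q$ of degree at most $k-1$ with
$$\|z^{(i)}-Q\|_{x,r}\lesssim\rho r^\gamma\qquad(\rho\leq r\leq R/2).$$
Taking $r=\rho$ and using \eqref{eq:two} gives $\|Q\|_{x,\rho}\lesssim\rho^j+\rho^{1+\gamma}$. The degree of $Q$ is at most $\min(j-1,\gamma)$, so \eqref{eq:poly} gives $\|Q\|_{x,r}\lesssim\rho r^{j-1}+\rho r^\gamma$. This completes the induction.

\emph{Step 3: recovering $h$.} Let $s\in[\rho,R/2]$. The constants in this step do not depend on $s$. By \eqref{eq:zsource} and \eqref{eq:inter} we have $[z]_{x,r}\lesssim\rho r^j$ on $[\rho,s]$, and by \eqref{eq:two} we have $\|z\|_{x,s}\lesssim\eps$. Apply Lemma~\ref{lem:schauder} on $B(x,s)$, with $\gamma=j-\frac12$ and $M=C(\rho s^j+\eps)\lesssim\rho$. We obtain $Q$ of degree at most $j-1$ with
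\begin{equation}\label{eq:Q}
\|Q\|_{x,s}\lesssim\rho s^j+\eps,\qquad\|z-Q\|_{x,\rho}\lesssim\rho^{j+1/2}s^{1/2-j}.
\end{equation}
Let $Q_*(y)$ be the homogeneous part of degree $j-1$ of $Q(x+y)$. The first bound in \eqref{eq:Q} gives
$$\|Q_*\|_{0,1}\lesssim\rho s+\eps s^{1-j}.$$
On the other hand, by \eqref{eq:class} and \eqref{eq:mono}, $z$ is within $O(\rho^{j+1/2})$ of $P(\cdot-x)-P'(\cdot-x')$ in the norm $\|\cdot\|_{x,\rho}$. In the variable $y$ this polynomial is $P(y)-P'(y-h)$, and its part of degree $j-1$ is $(h\cdot\nabla)P'(y)$. Comparing parts of degree $j-1$ by means of the second bound in \eqref{eq:Q}, we find
$$\rho^{j-1}\|(h\cdot\nabla)P'-Q_*\|_{0,1}\lesssim\rho^{j+1/2}s^{1/2-j}.$$
Finally, \eqref{eq:class} gives $\|(h\cdot\nabla)P'\|_{0,1}\geq|h_e|/K-C|h_{\bar e}|$. Altogether,
$$|h_e|\leq C_0\big(|h_{\bar e}|+\eps s^{1-j}\big)+C_0\big(s+\rho^{1/2}s^{1/2-j}\big)\rho .$$
Fix $s\leq R/2$ with $C_0s\leq\frac14$, and then $c\leq s$ with $C_0c^{1/2}s^{1/2-j}\leq\frac14$. For $\rho\leq c$ the last term is at most $\frac12(|h_e|+|h_{\bar e}|)$, and \eqref{eq:want} follows.
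\end{proof}

\subsection{Readings and determining nodes}
\begin{proposition}\label{prop:strong}
The family of readings \eqref{eq:reading} strongly separates $\A$.
\end{proposition}
\begin{proof}
Consider a collision $(a,x,t,\theta)$. Those for which $x$ is a stationary zero of $a$ are covered by the sets $\Sigma\times\RR^2$, where $\Sigma$ runs over the sheets of Proposition~\ref{prop:sheets}. These sets are again sheets.

For any other collision, $F=w_1(x,t)\cos\theta+w_2(x,t)\sin\theta$ is a nonzero function of $(t,\theta)\in\RR^2$, and it is real analytic by (A2). So some derivative $g=\partial_t^i\partial_\theta^kF$ vanishes at the collision while $\partial_tg$ or $\partial_\theta g$ does not. Regard $g$ as a function of $(a,x,t,\theta)$, with $(x,t,\theta)$ in a compact box with rational vertices in $\Omega\times\RR^2$. By (A2) and \eqref{eq:interior}, it is Lipschitz for a sufficiently large $l$, and its second derivatives in $t$ and $\theta$ are bounded. Lemma~\ref{lem:regular} applies to each of the countably many choices of $i$, $k$ and the box.
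\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nse}]
Part (i) follows from Lemma~\ref{lem:dim}, Proposition~\ref{prop:strong} and Theorem~\ref{thm:main}.

For (ii), Fubini's theorem shows that for almost every $(x_1,\ldots,x_m)$ there are times $t_i>0$ and angles $\theta_i$ for which the map in (i) is injective. Suppose that $u(x_i,t)-v(x_i,t)\to0$ for all $i$, while $\|u(s_k)-v(s_k)\|_{L^2}\geq\delta>0$ along a sequence $s_k\to\infty$. By (A1) and compactness of $\A$, we may assume that $u(s_k)$ and $v(s_k)$ converge in $L^2$ to distinct $u_*,v_*\in\A$. Then $u(s_k+t_i)\to u_*(t_i)$ in $L^2$. The convergence is uniform in space, because the sequence is bounded in $H^2$. The same is true for $v$. Hence $u_*(x_i,t_i)=v_*(x_i,t_i)$ for all $i$, contradicting injectivity.

For (iii), when $f$ is periodic and real analytic, the elements of $\A$ extend holomorphically to a fixed complex neighborhood of $\RR^2$, with a uniform bound \cite{FT89,FR}. Corollary~\ref{cor:smooth} therefore applies to $\M=\A$.
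\end{proof}

\section{Generic separation}\label{sec:generic}
In statistical descriptions of turbulence, the state is distributed according to a probability measure on $\A$. If we may ignore a null set of states, half as many readings suffice. The competing state is still allowed to be arbitrary.

\begin{theorem}\label{thm:generic}
Let $f\in L^2$, let $\mu$ be a Borel probability measure on $\A$, and let $m>D$. For Lebesgue almost every $(\xi_1,\ldots,\xi_m)$, $\mu$-almost every $u$ is the only element of $\A$ with readings $(p(u,\xi_i))_{i=1}^m$.
\end{theorem}
\begin{proof}
Fix $u$, and repeat the proof of Theorem~\ref{thm:main} with $\{u\}\times\A$ in place of $\A^2$ and with $D<D'<m$. The bound on the outer measure becomes $O(\eps^{m-D'})$. Thus almost every tuple separates $u$ from all other states.

The set of $(u,\xi_1,\ldots,\xi_m)$ for which this separation fails is measurable. Indeed, the flow acts by homeomorphisms on the compact set $\A$, so $p$ is continuous by (A2), and the set in question is a projection of a $\sigma$-compact set. Fubini's theorem finishes the proof.
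\end{proof}

\section{Conclusion and future work}
For every square integrable force, randomly placed point measurements embed the two-dimensional Navier--Stokes attractor with the same count that is guaranteed for generic linear functionals. In particular, the number of determining nodes obeys the bounds known for the dimension of the attractor.

Some questions remain. For non-analytic forces our readings are taken at different times, so we do not settle the single-instant conjecture of \cite{FT84} for such forces. Our approach would need a version of Proposition~\ref{prop:ucp} at one fixed time, and the nonlocal pressure stands in the way. We also obtain no explicit modulus of continuity for the reconstruction. Finally, the lower bound from \cite{Liu} concerns single readings and not whole time records, so the number of determining nodes could be much smaller than $D$.

\appendix
\section{Appendix: Additional proofs}

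\begin{proof}[Proof of Lemma~\ref{lem:schauder}]
By scaling, assume $x=0$ and $R=M=1$. Write $\|\cdot\|_r$ for $\|\cdot\|_{0,r}$, and put $k=\lfloor\gamma\rfloor$. Call $H$ a \emph{Stokes field} if $\dv H=0$ and $\Delta\curl H=0$. Such a field is biharmonic, and its Taylor polynomial $T$ of degree $k$ at the origin is again a Stokes field. Interior estimates give
$$\|T\|_r\leq C_1\|H\|_r,\qquad\|H-T\|_{\sigma r}\leq C_1\sigma^{k+1}\|H\|_r\qquad(0<\sigma\leq\tfrac12).$$
Every divergence free $w\in H^3(B(0,r))$ can be written as $H+E$, with $H$ a Stokes field and $\|E\|_r\leq C_2[w]_{0,r}$. To see this, extend $\Delta\curl w$ by zero, convolve it with the fundamental solution of $\Delta^2$, and apply $\nabla^\perp$ to obtain $E$.

Fix $\sigma\leq\frac12$ with $4C_1\sigma^{k+1}\leq\sigma^\gamma$, and let $L=\max(1,2C_2\sigma^{-1-\gamma})$. For all $n\geq0$ with $\sigma^n\geq\rho$ we construct polynomial Stokes fields $Q_n$ of degree at most $k$ with $\|w-Q_n\|_{\sigma^n}\leq L\sigma^{n\gamma}$. We start from $Q_0=0$. Given $Q_n$, put $r=\sigma^n$ and split $w-Q_n=H+E$ on $B(0,r)$. Then $\|E\|_r\leq C_2r^\gamma$ and $\|H\|_r\leq2Lr^\gamma$. Let $T_n$ be the Taylor polynomial of $H$, and $Q_{n+1}=Q_n+T_n$. By \eqref{eq:mono},
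$$\|w-Q_{n+1}\|_{\sigma r}\leq2C_1L\sigma^{k+1}r^\gamma+C_2\sigma^{-1}r^\gamma\leq L(\sigma r)^\gamma .$$

By \eqref{eq:poly}, $\|T_n\|_{\sigma^i}\lesssim\sigma^{i\gamma}\sigma^{(n-i)(\gamma-k)}$ for $n\geq i$, which is summable in $n$. Let $Q$ be the last $Q_n$ if $\rho>0$, and the limit of the $Q_n$ if $\rho=0$. Then $\|Q\|_1\lesssim1$, and $\|w-Q\|_{\sigma^i}\lesssim\sigma^{i\gamma}$ whenever $\sigma^i\geq\rho$. The remaining radii follow from \eqref{eq:mono}.
\end{proof}

We now turn to unique continuation. Below, $r=|x|$ and $\kappa=1/\nu$.

\begin{lemma}\label{lem:carleman}
For $\tau\in\{\frac32,\frac52,\ldots\}$ and real $\phi\in C_c^\infty((\RR^2\setminus\{0\})\times\RR)$,
$$\tau\|r^{-\tau-1}\phi\|+\|r^{-\tau}\nabla\phi\|\leq C\|r^{1-\tau}(\Delta-\kappa\partial_t)\phi\|,$$
where the norms are those of $L^2(\RR^2\times\RR)$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
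Use polar coordinates $(r,\vartheta)$ with $r=e^{-s}$, and put $V=r^{-\tau}\phi$. Within this proof, norms and inner products refer to $ds\,d\vartheta\,dt=r^{-2}dx\,dt$. We have $r^{2-\tau}(\Delta-\kappa\partial_t)\phi=SV-AV$, where
$$S=\partial_s^2+\partial_\vartheta^2+\tau^2,\qquad A=2\tau\partial_s+\kappa e^{-2s}\partial_t .$$
After integration by parts, only one term of $\langle SV,AV\rangle$ survives:
$$\langle SV,AV\rangle=\langle V_{ss},\kappa e^{-2s}V_t\rangle=2\langle V_s,\kappa e^{-2s}V_t\rangle=2\langle V_s,AV\rangle-4\tau\|V_s\|^2 .$$
Hence
\begin{equation}\label{eq:identity}
\|SV-AV\|^2=\|SV\|^2+\|AV-2V_s\|^2+(8\tau-4)\|V_s\|^2 .
\end{equation}

Let $V_k$ be the $k$-th Fourier mode of $V$ in $\vartheta$, and put $b=\tau^2-k^2$. Since $\tau$ is a half-integer, $|b|\geq(\tau+|k|)/2$. We have $b\|V_k\|^2=\langle SV_k,V_k\rangle+\|\partial_sV_k\|^2$. If $b<0$, this gives $b^2\|V_k\|^2\leq\|SV_k\|^2$. If $b>0$, then $|k|<\tau$, and it gives $b^2\|V_k\|^2\leq\|SV_k\|^2+2b\|\partial_sV_k\|^2$. In both cases
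$$(\tau+|k|)^2\|V_k\|^2\leq4\|SV_k\|^2+8\tau\|\partial_sV_k\|^2 .$$
Summing over $k$ and using \eqref{eq:identity}, we get $\tau\|V\|+\|V_\vartheta\|+\|V_s\|\leq C\|SV-AV\|$. The lemma follows, since $r^{1-\tau}|\nabla\phi|=|(V_s-\tau V,V_\vartheta)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ucp}]
Move the given point to the origin, and let $R\leq1$ satisfy $B(0,2R)\subset\Omega$. Take $\chi\in C_c^\infty(B(0,R))$ equal to one on $B(0,R/2)$, and define
$$\phi=\frac{\chi\,\omega}{\cosh t},\qquad W=\frac{\chi\,(w_1-\mathrm{i}w_2)}{\cosh t},\qquad X=\tau\|r^{-\tau-1}\phi\|+\|r^{-\tau}\nabla\phi\| ,$$
with norms in $L^2(\RR^2\times\RR)$. By the hypothesis, $X$ is finite. By (A2) and \eqref{eq:interior}, the functions $\phi$, $\nabla\phi$, $\nabla^2\phi$ and $\partial_t\phi$ are square integrable. So Lemma~\ref{lem:carleman} applies, by density, to $\phi$ cut off near the origin. The errors caused by this cutoff tend to zero with its radius, by the hypothesis, and therefore the lemma applies to $\phi$ itself.

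In what follows $C$ is independent of $R$ and $\tau$, and $C_R$ is independent of $\tau$. By \eqref{eq:vort},
\begin{equation}\label{eq:ineq}
|(\Delta-\kappa\partial_t)\phi|\leq C\big(|\phi|+|\nabla\phi|+|\nabla\zeta||W|\big)+E,
\end{equation}
where $E$ is supported in $R/2\leq r\leq R$ and $\|E\|\leq C_R$.

To control $W$, put $Z=x_1+\mathrm{i}x_2$ and $n=\tau-\frac12$, and note that $\bar\partial(w_1-\mathrm{i}w_2)=-\mathrm{i}\omega/2$. By the hypothesis, $W/Z^n$ is a compactly supported $C^1$ function at each time. The Cauchy--Pompeiu formula, H\"older's inequality and the Sobolev inequality on the unit disc give, at each time,
\begin{align*}
\|r^{-n}W\|_{L^\infty}&\leq C\|r^{-n}\bar\partial W\|_{L^4}\leq C\|r^{-n}\phi\|_{L^4}+\frac{C_R(R/2)^{-\tau}}{\cosh t}\\
&\leq C\|\nabla(r^{-n}\phi)\|_{L^2}+\frac{C_R(R/2)^{-\tau}}{\cosh t}.
\end{align*}
Let $Y$ be the $L^2(dt)$ norm of the left side. As $n\leq\tau$ and $r\leq1$, we obtain
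$$Y\leq CX+C_R(R/2)^{-\tau}.$$
Now $r^{1-\tau}\leq R^{1/2}r^{-n}$ on $B(0,R)$, and $\nabla\zeta(t)$ is bounded in $L^2$. Thus Lemma~\ref{lem:carleman} and \eqref{eq:ineq} give
$$X\leq CRX+CR^{1/2}Y+C_R(R/2)^{-\tau}.$$
If $R\leq R_0$, where $R_0$ depends only on $\nu$, $f$ and $\Omega$, the last two inequalities imply $X+Y\leq C_R(R/2)^{-\tau}$. Letting $\tau\to\infty$ in the bound for $Y$ shows that $w=0$ on $B(0,R/2)\times\RR$.

Every point of this disc again satisfies the hypothesis, and the admissible radius is bounded below on compact subsets of $\Omega$. Since $\Omega$ is connected, $w$ vanishes identically.
\end{proof}

\end{document}
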